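\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}[section]

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bRc}{\widetilde{\mathbf{R}}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bZc}{\widetilde{\mathbf{Z}}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\widehat{\mathbf{A}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
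\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\title{\textbf{A pathwise proof of consistency and localisation rates for moving sum data segmentation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moving sum (MOSUM) statistics are a standard tool for estimating the number and the locations of multiple change points. For multivariate regime-switching processes that satisfy an invariance principle, Kirch and Klein proved that the MOSUM procedure is consistent and obtained its localisation rates, allowing for sublinear bandwidths and an unbounded number of changes. We give a short proof of these results under the same assumptions. It consists of a deterministic proposition, which uses only the axioms of a norm, and one union bound for Wiener processes. It needs no extreme value theory and no expansion of the squared statistic. From the same proposition we recover the limit distribution for local changes and obtain a sharper rate in the case where only the invariance principle is available.
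\end{abstract}

\noindent\textbf{Keywords:} Data segmentation, moving sum statistics, localisation rates, invariance principle, convexity\\[2mm]
\textbf{MSC2020 classification:} 62M99; 62G20, 60F17

\section{Introduction}

Since the work of \citet{Page}, change point analysis has grown from the detection of one break into the segmentation of data with many breaks. A segmentation method is expected to find the correct number of changes and to place each estimator as close to its target as the noise permits.

Some methods optimise a penalised fit over all segmentations, as in \citet{Yao}. Others scan the data with a local test. Moving sum (MOSUM) procedures, which go back to \citet{BauerHackl}, are of the second kind: they compare two adjacent windows of length $h$ and report the significant peaks of this comparison. Their theory was developed by \citet{Messer} for renewal processes and by \citet{EK} for changes in the mean. Multiscale versions and versions for estimating equations are due to \citet{CKa} and \citet{KR}.

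\citet{KK} treat multivariate partial sum, renewal and diffusion processes in a common framework. Their main result is the consistency of the procedure together with its localisation rates (their Theorems 4.1 and 4.2; all such numbers refer to the arXiv version of January 2021). The purpose of this paper is a simpler proof of that result in its full generality.

\subsection*{Connection to existing work}

The proof of \citet{KK} has three stages, and we replace each of them.

First, they bound the noise uniformly. Away from the changes, the bound is deduced from the limit distribution of the maximal statistic. This requires separate arguments for linear and sublinear bandwidths, and in the latter case an extreme value theorem of \citet{SE}. A further estimate covers the neighbourhoods of the changes. We use one union bound over blocks of length $2h$, which applies to all bandwidths and all time points.

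Second, they count the estimators by means of comparison events along a grid on either side of each change. We show that three nested intervals have the same maximisers. This gives the existence and the uniqueness of the estimator in one step.

Third, following \citet{EK}, they factorise the difference of the squared norms of the statistic at $t$ and at the change point $c$. This produces two noise processes and three error terms. We do not square. If $\bG$ is the unnormalised statistic and $\bN$ its noise, then for $s=|t-c|\le h$
\[
\bG_t=\Big(1-\frac sh\Big)\bG_c+\frac sh\,\bN_c+(\bN_t-\bN_c).
\]
The first two terms form a convex combination of the large vector $\bG_c$ and the small vector $\bN_c$. Its norm falls short of $\|\bG_c\|$ by an amount at least proportional to $s$, and at a maximiser the noise increment has to make up for this loss. The H\'ajek--R\'enyi type assumption of \citet{KK} bounds exactly this increment.

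The ingredients have precedents. \citet{Duembgen} and \citet{BWZ} analyse estimators of a single change that maximise a general seminorm. The idea of working only with homogeneity and the triangle inequality belongs to that literature, and our coarse comparison \eqref{eq_coarse} is the analogue of (4.7) in \citet{BWZ}. For CUSUM estimators, a pathwise reduction of the localisation error to weighted noise increments is given in Lemma C.22 of \citet{BD}. The fact that MOSUM estimators agree with oracle maximisers with high probability is emphasised by \citet{CKb}. Section 7 of \citet{Wu} argues deterministically from a uniform bound on the MOSUM noise. The resulting location statements are conservative, and for refinements that paper points to differences of squared statistics. Our contribution is to obtain both the number of local extrema and their sharp localisation from one elementary statement, Proposition~\ref{prop_path}.

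\subsection*{Organization of the material}

Section~\ref{sec_model} describes the model. Section~\ref{sec_procedure} defines the procedure and states the two propositions on which everything rests. Section~\ref{sec_consistency} contains the theorems of \citet{KK}, under their original numbers, and one additional corollary. Section~\ref{sec_discussion} comments on the scope of the argument. All proofs are given in Appendix~\ref{appendix}, and none of them uses a result of \citet{KK}.

\section{Multiple change point problem}\label{sec_model}

\subsection{Model}

Fix a dimension $p$ and a number $P$ of regimes. For $j=1,\ldots,P$ let $\{\bR^{(j)}_t:0\le t\le T\}$ be an $\R^p$-valued process with drift vector $\bmu^{(j)}$, and put $\bRc^{(j)}_t=\bR^{(j)}_t-t\bmu^{(j)}$. Apart from $p$, $P$ and the tuning parameter $\eta$ below, all parameters may depend on $T$. Limits are taken as $T\to\infty$, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

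\begin{Assumption}\label{ass_inv}
Possibly on another probability space, there are Wiener processes $\bW^{(j)}$ whose covariance matrices satisfy $\|\bSigma^{(j)}\|=O(1)$ and $\|(\bSigma^{(j)})^{-1}\|=O(1)$, such that for some $\nu_T\to0$
\[
r_T:=\max_{1\le j\le P}\ \sup_{0\le t\le T}\big\|\bRc^{(j)}_t-\bW^{(j)}_t\big\|=O_P\big(T^{1/2}\nu_T\big).
\]
\end{Assumption}

All our assertions concern distributions, so we work on the space that carries this coupling. Nothing is required of the joint law of the $\bW^{(j)}$.

Let $0=c_0<c_1<\ldots<c_{q_T}<c_{q_T+1}=T$ be deterministic, where $q_T$ may be unbounded, and let $j_\ell$ be the regime that is active between $c_\ell$ and $c_{\ell+1}$. The observed process is given by $\bZ_0=0$ and
\[
\bZ_t-\bZ_{c_\ell}=\bR^{(j_\ell)}_t-\bR^{(j_\ell)}_{c_\ell},\qquad c_\ell\le t\le c_{\ell+1}.
\]
At $c_i$ the drift jumps by $\bd_i=\bmu^{(j_i)}-\bmu^{(j_{i-1})}\neq0$. We write $\delta_T=\min_{1\le i\le q_T}\|\bd_i\|$. Empty minima are $\infty$, and empty maxima and suprema are $0$. If $\bZc$ is built from the $\bRc^{(j)}$ in the same way as $\bZ$ from the $\bR^{(j)}$, then
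\begin{equation}\label{eq_model}
\bZ_t=t\bmu^{(j_0)}+\sum_{i=1}^{q_T}(t-c_i)_+\,\bd_i+\bZc_t .
\end{equation}

\subsection{Examples}\label{sec_examples}

Under suitable moment and dependence conditions the model covers partial sums of random vectors, multivariate renewal processes and integrals of diffusions; see Section 2.2 of \citet{KK}. The paths of $\bZ$ are right-continuous step functions in the first two cases and continuous in the third.

\section{Data segmentation procedure}\label{sec_procedure}

\subsection{Moving sum statistics}

For a bandwidth $h$ and $h\le t\le T-h$, the MOSUM statistic is
\[
\bM_t=\frac{\bG_t}{\sqrt{2h}},\qquad\text{where }\ \bG_t=\bZ_{t+h}-2\bZ_t+\bZ_{t-h}.
\]

\begin{Assumption}\label{ass_band}
The bandwidth satisfies $h<T/2$, $\nu_T^2\,T\log T/h\to0$ and $c_{\ell+1}-c_\ell\ge2h$ for $\ell=0,\ldots,q_T$.
\end{Assumption}

Define the noise and its maximal size by
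\[
\bN_t=\bZc_{t+h}-2\bZc_t+\bZc_{t-h},\qquad \rho_T=\sup_{h\le t\le T-h}\|\bN_t\|.
\]
The intervals $I_i=[c_i-h,c_i+h]$, $i=1,\ldots,q_T$, lie in $[h,T-h]$ and have disjoint interiors. Taking second differences removes linear functions and turns $(t-c)_+$ into $(h-|t-c|)_+$. Hence \eqref{eq_model} gives
\begin{equation}\label{eq_tent}
\bG_t=\begin{cases}(h-|t-c_i|)\,\bd_i+\bN_t,&t\in I_i,\\ \bN_t,&t\notin I_1\cup\ldots\cup I_{q_T}.\end{cases}
\end{equation}
We measure the local fluctuation of the noise at $c_i$ by
\[
X_i(s)=\max_{\theta\in\{c_i-h,\,c_i,\,c_i+h\}}\ \max_{\pm}\ \big\|\bZc_{\theta\pm s}-\bZc_\theta\big\|,\qquad 0\le s\le h,
\]
so that
\begin{equation}\label{eq_incr}
\|\bN_{c_i\pm s}-\bN_{c_i}\|\le4X_i(s).
\end{equation}
Each of the six increments in $X_i$ is taken within $[c_i-2h,c_i]$ or within $[c_i,c_i+2h]$. It is therefore an increment of $\bRc^{(j_{i-1})}$ or of $\bRc^{(j_i)}$, respectively.

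\subsection{Change point estimators}

Fix $0<\eta<1$. A point $t$ is a \emph{local extremum} if it is the leftmost maximiser of $\|\bM\|$, or equivalently of $\|\bG\|$, on its window
\[
J_t=[t-\eta h,t+\eta h]\cap[h,T-h].
\]
It is \emph{significant} if $\bM_t'\bA_t^{-1}\bM_t\ge\beta$. Here $\beta>0$ is a threshold, and the $\bA_t$ are symmetric positive definite matrices, possibly computed from the data. The estimators $\hat c_1<\ldots<\hat c_{\hat q_T}$ are the significant local extrema. If $\hat q_T<q_T$, we put $\hat c_i=T$ for $\hat q_T<i\le q_T$.

\begin{Assumption}\label{ass_matrix}
The matrices satisfy
\[
\kappa_T:=\sup_{h\le t\le T-h}\|\bA_t^{-1}\|+\max_{1\le i\le q_T}\sup_{t\in I_i}\|\bA_t\|=O_P(1).
\]
\end{Assumption}

Let $\tilde c_i$ be the leftmost maximiser of $\|\bG\|$ on $I_i$. We take it to exist, as is implicit in \citet{KK} and automatic for the paths in Section~\ref{sec_examples}. No generality is lost: the proof of part (a) below also shows that, under the hypothesis of the proposition, $I_i$ contains no local extremum at all if $\tilde c_i$ does not exist.

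The following statement is deterministic.

\begin{Proposition}\label{prop_path}
Suppose that \eqref{eq_tent} holds and that $2\rho_T<\tau h\|\bd_i\|$ for some $0<\tau\le\min(\eta/2,1-\eta)$.
\begin{enumerate}[(a)]
\item The interval $I_i$ contains exactly one local extremum, namely $\tilde c_i$, and $|\tilde c_i-c_i|<\tau h$.
\item The distance $s=|\tilde c_i-c_i|$ satisfies $s\,\|\bd_i\|\le8X_i(s)$.
\end{enumerate}
\end{Proposition}

\subsection{Threshold selection}

Only the order of magnitude of the noise is needed.

\begin{Proposition}\label{prop_noise}
Under Assumptions \ref{ass_inv} and \ref{ass_band}, $\rho_T^2=O_P\big(h\log(T/h)\big)$.
\end{Proposition}

The threshold is placed between the noise level and the smallest signal.

\begin{Assumption}\label{ass_thr}
The threshold satisfies
\[
\frac{\log(T/h)}{\beta}\to0,\qquad\frac{\beta}{h\,\delta_T^2}\to0.
\]
\end{Assumption}

This implies the detectability condition $h\delta_T^2/\log(T/h)\to\infty$, which \citet{KK} include in their assumption on the bandwidth. Since $T/h>2$, it also implies $h\delta_T^2\to\infty$.

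\section{Consistency of the segmentation procedure}\label{sec_consistency}

The three theorems of this section are due to \citet{KK}. The first concerns the number of changes and their rough locations.

\begin{Theorem}\label{thm_cons}
Under Assumptions \ref{ass_inv} and \ref{ass_band}--\ref{ass_thr}, for every $\tau>0$,
\[
\Prob\Big(\hat q_T=q_T,\ \max_{1\le i\le q_T}|\hat c_i-c_i|\le\tau h\Big)\to1.
\]
\end{Theorem}

The localisation rates are governed by the H\'ajek--R\'enyi type quantities
\[
H_i(D)=\sup_{D/\|\bd_i\|^2\le s\le h}\frac{\sqrt D\,X_i(s)}{s\,\|\bd_i\|},\qquad D>0.
\]

\begin{Assumption}\label{ass_HR}
Let $\omega_T$ and $\tilde\omega_T$ be positive and deterministic.
\begin{enumerate}[(a)]
\item For the index $i$ under consideration and every sequence $D_T\ge1$, $H_i(D_T)=O_P(\omega_T)$.
\item For every sequence $D_T>0$, $\max_{1\le i\le q_T}H_i(D_T)=O_P(\tilde\omega_T)$.
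\end{enumerate}
\end{Assumption}

Assumption 4.1 of \citet{KK} imposes these bounds on each of the six increments in $X_i$ separately, and so implies the form given here.

\begin{Theorem}\label{thm_rate}
Let Assumptions \ref{ass_inv} and \ref{ass_band}--\ref{ass_thr} hold.
\begin{enumerate}[(a)]
\item Under Assumption \ref{ass_HR}\,(a),
\[
\|\bd_i\|^2\,|\hat c_i-c_i|=O_P(\omega_T^2).
\]
\item Under Assumption \ref{ass_HR}\,(b),
\[
\max_{1\le i\le q_T}\|\bd_i\|^2\,|\hat c_i-c_i|=O_P(\tilde\omega_T^2).
\]
\end{enumerate}
\end{Theorem}

For the values of $\omega_T$ and $\tilde\omega_T$ in examples, and for the minimax optimality of the resulting rates, see Remarks 4.1 and 4.2 of \citet{KK}.

The remaining two results are supplements and are not used for the theorems above. The first is the limit distribution for local changes, which we include for completeness. Put
\[
\bY_x(j,\theta)=\|\bd_i\|\,\big(\bRc^{(j)}_{\theta+x/\|\bd_i\|^2}-\bRc^{(j)}_\theta\big).
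\]

\begin{Assumption}\label{ass_fclt}
We have $\|\bd_i\|\to0$ and $\bd_i/\|\bd_i\|\to\bu_i$. On every interval $-D\le x\le D$, the process
\[
\big(\bY_x(j_{i-1},c_i-h),\ \bY_x(j_{i-1},c_i),\ \bY_x(j_i,c_i),\ \bY_x(j_i,c_i+h)\big)
\]
converges weakly in the supremum norm to a two-sided $4p$-dimensional Wiener process $(\mathbf B^{(1)}_x,\mathbf B^{(21)}_x,\mathbf B^{(22)}_x,\mathbf B^{(3)}_x)$.
\end{Assumption}

This is Assumption 4.2 of \citet{KK}, with the processes anchored at $x=0$ instead of $x=-D$.

\begin{Theorem}\label{thm_limit}
Let Assumptions \ref{ass_inv}, \ref{ass_band}--\ref{ass_thr}, \ref{ass_HR}\,(a) with $\omega_T=1$, and \ref{ass_fclt} hold. Define
\[
\Psi^{(i)}_x=-|x|+\begin{cases}\bu_i'\big(\mathbf B^{(1)}_x-2\mathbf B^{(21)}_x+\mathbf B^{(3)}_x\big),&x<0,\\[1mm]\bu_i'\big(\mathbf B^{(1)}_x-2\mathbf B^{(22)}_x+\mathbf B^{(3)}_x\big),&x\ge0.\end{cases}
\]
Then
\[
\|\bd_i\|^2(\hat c_i-c_i)\overset{\mathcal D}{\longrightarrow}\argmax_{x\in\R}\Psi^{(i)}_x .
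\]
If $q_T=q$ is fixed and these assumptions hold for all $i$, with joint convergence in Assumption~\ref{ass_fclt}, then the $q$ rescaled errors converge jointly.
\end{Theorem}

The second supplement does without Assumption~\ref{ass_HR}.

\begin{Corollary}\label{cor_inv}
Under Assumptions \ref{ass_inv} and \ref{ass_band}--\ref{ass_thr} alone,
\begin{align*}
\|\bd_i\|^2\,|\hat c_i-c_i|&=O_P\big(1+T^{1/2}\nu_T\|\bd_i\|\big),\\
\max_{1\le i\le q_T}\|\bd_i\|^2\,|\hat c_i-c_i|&=O_P\Big(\log(q_T+1)+T^{1/2}\nu_T\max_{1\le i\le q_T}\|\bd_i\|\Big).
\end{align*}
\end{Corollary}

The approximation error $T^{1/2}\nu_T$ enters linearly here, whereas the generic bound in Remark 4.1\,(b) of \citet{KK} leads to its square. For bounded jumps and $T^{1/2}\nu_T=\log T$, for example, the uniform rate is $\log T$ instead of $(\log T)^2$.

\section{Discussion and Outlook}\label{sec_discussion}

The argument separates two roles of the noise. Its maximal size $\rho_T$ decides whether the changes are counted correctly, and its increments $X_i$ decide how precisely they are located. For Theorems \ref{thm_cons} and \ref{thm_rate}, Proposition~\ref{prop_noise} is used only through the weaker statement $\rho_T^2=o_P(h\beta)$, so any other maximal inequality that gives this can take its place.

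Proposition~\ref{prop_path} holds with the same constants in every normed space. By the equivalence of norms on $\R^p$, Theorems \ref{thm_cons} and \ref{thm_rate} therefore remain true if local extrema are defined through any fixed norm, such as the maximum norm. The limit in Theorem~\ref{thm_limit} does use the Euclidean structure. Like the original result, ours concerns a single bandwidth that isolates all changes. A multiscale procedure also requires an analysis of its pruning step, as in \citet{CKa}, which we have not attempted to simplify.

\appendix
\section{Appendix: Proofs}\label{appendix}

Throughout, $T$ is large and $\sigma^2$ is a constant with $\|\bSigma^{(j)}\|\le\sigma^2$ for all $j$.

\subsection{Proofs of Section~\ref{sec_procedure}}

\begin{proof}[Proof of Proposition~\ref{prop_path}]
Write $c=c_i$, $\delta=\|\bd_i\|$ and $U=(c-\tau h,c+\tau h)$.

(a) By \eqref{eq_tent}, $\|\bG_t\|$ differs from $(h-|t-c|)\delta$ by at most $\rho_T<\tau h\delta/2$ on $I_i$. Hence, for $t,u\in I_i$,
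\begin{equation}\label{eq_coarse}
|t-c|\ge|u-c|+\tau h\quad\Longrightarrow\quad\|\bG_t\|<\|\bG_u\|.
\end{equation}
Let $t\in I_i\setminus U$. Moving $t$ by $\tau h$ towards $c$ gives a point $u\in J_t$ to which \eqref{eq_coarse} applies, so $t$ is not a local extremum. The choice $u=c$ gives $\|\bG_t\|<\|\bG_c\|$.

By the last inequality, $\|\bG\|$ has the same maximisers on every set $J$ with $U\subset J\subset I_i$. In particular $\tilde c_i\in U$. For $t\in U$ the window $J_t$ is such a set, because $2\tau\le\eta\le1-\tau$. Thus $t\in U$ is a local extremum if and only if $t=\tilde c_i$.

(b) Let $t=\tilde c_i$. Since $\bG_c=h\bd_i+\bN_c$ and $\bG_t=(h-s)\bd_i+\bN_t$,
\[
\bG_t=\Big(1-\frac sh\Big)\bG_c+\frac sh\,\bN_c+(\bN_t-\bN_c).
\]
The maximality of $t$, the triangle inequality and \eqref{eq_incr} give
\[
\|\bG_c\|\le\|\bG_t\|\le\|\bG_c\|-\frac sh\big(\|\bG_c\|-\|\bN_c\|\big)+4X_i(s).
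\]
As $\tau\le1/2$, we have $\|\bG_c\|-\|\bN_c\|\ge h\delta-2\rho_T\ge h\delta/2$. Therefore $s\delta/2\le4X_i(s)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_noise}]
Let
\[
w=\max_B\ \max_{k}\ \sup_{0\le s\le2h}|B_{kh+s}-B_{kh}|,
\]
where $B$ ranges over the $pP$ coordinates of $\bW^{(1)},\ldots,\bW^{(P)}$ and $k$ over the at most $2T/h$ integers in $[0,T/h]$.

Each of the intervals $[t-h,t]$ and $[t,t+h]$ contains at most one change point. So $\bN_t$ is a signed sum of at most four increments of the processes $\bRc^{(j)}$ over intervals of length at most $h$. Every such interval lies in a block $[kh,(k+2)h]$, whence
\[
\rho_T\le4\,(2r_T+2\sqrt p\,w).
\]
Assumptions \ref{ass_inv} and \ref{ass_band} give $r_T=o_P(\sqrt h)$. By the reflection principle, each supremum in $w$ exceeds $x>0$ with probability at most $2\exp(-x^2/(4\sigma^2h))$. Since $T/h>2$, a union bound gives for all $C\ge1$
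\[
\Prob\big(w^2>4C\sigma^2h\log(T/h)\big)\le4pP\,(T/h)^{1-C}\le4pP\,2^{1-C}.\qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec_consistency}}

\begin{proof}[Proof of Theorem~\ref{thm_cons}]
We may assume $\tau\le\min(\eta/2,1-\eta)$. Proposition~\ref{prop_noise} and Assumptions \ref{ass_matrix} and \ref{ass_thr} give $\rho_T^2=o_P(h\beta)$, $\beta=o(h\delta_T^2)$ and $\kappa_T=O_P(1)$. Hence the event
\[
S_T=\big\{2\rho_T<\tau h\delta_T,\quad\kappa_T\rho_T^2<2h\beta,\quad8\kappa_T\beta\le h\delta_T^2\big\}
\]
has probability tending to one. Suppose that it occurs. A point $t$ outside all $I_i$ is not significant, because
\[
\bM_t'\bA_t^{-1}\bM_t\le\frac{\kappa_T\rho_T^2}{2h}<\beta.
\]
By Proposition~\ref{prop_path}\,(a), $t=\tilde c_i$ is the one local extremum in $I_i$. It is significant, because $\|\bG_t\|\ge\|\bG_{c_i}\|\ge h\delta_T-\rho_T\ge h\delta_T/2$ and so
\[
\bM_t'\bA_t^{-1}\bM_t\ge\frac{\|\bG_t\|^2}{2h\kappa_T}\ge\frac{h\delta_T^2}{8\kappa_T}\ge\beta.
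\]
Finally $|\tilde c_i-c_i|<\tau h<h$, so the $\tilde c_i$ are strictly increasing in $i$. On $S_T$ we therefore have $\hat q_T=q_T$ and $\hat c_i=\tilde c_i$ for all $i$, and the theorem follows.
\end{proof}

From now on $S_T$ denotes this event for $\tau=\min(\eta/2,1-\eta)$.

\begin{proof}[Proof of Theorem~\ref{thm_rate}]
Put $e_i=\|\bd_i\|^2|\hat c_i-c_i|$. Suppose that $S_T$ occurs and that $e_i\ge D>0$. Then $s=|\hat c_i-c_i|$ lies in the range of the supremum defining $H_i(D)$, and Proposition~\ref{prop_path}\,(b) gives $H_i(D)\ge\sqrt D/8$.

Let $K_T\to\infty$ be arbitrary and take $D_T=K_T\tilde\omega_T^2$. By Assumption~\ref{ass_HR}\,(b),
\[
\Prob\Big(\max_ie_i\ge K_T\tilde\omega_T^2\Big)\le\Prob(S_T^c)+\Prob\Big(\max_iH_i(D_T)\ge\tfrac18\sqrt{K_T}\,\tilde\omega_T\Big)\to0.
\]
Nonnegative random variables $\xi_T$ are $O_P(1)$ if and only if $\Prob(\xi_T\ge K_T)\to0$ for every $K_T\to\infty$. This proves (b).

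The same display, without the maxima and with $\omega_T$ in place of $\tilde\omega_T$, proves (a), provided that $K_T\omega_T^2\ge1$ eventually. This holds because Assumption~\ref{ass_HR}\,(a) forces $\liminf\omega_T>0$. Indeed, for $D_T=h\|\bd_i\|^2\to\infty$,
\[
H_i(D_T)=\frac{X_i(h)}{\sqrt h}\ge\frac{\|\bW^{(j_i)}_{c_i+h}-\bW^{(j_i)}_{c_i}\|}{\sqrt h}-\frac{2r_T}{\sqrt h}.
\]
The right-hand side is the norm of an $N(0,\bSigma^{(j_i)})$ vector up to $o_P(1)$. As $\|(\bSigma^{(j_i)})^{-1}\|=O(1)$, $H_i(D_T)$ cannot tend to zero in probability along any subsequence.
\end{proof}

This completes the proof of the main result. We turn to the two supplements.

\begin{proof}[Proof of Theorem~\ref{thm_limit}]
We use the argmax theorem \citep[Theorem 3.2.2]{VW} in the following form. Let processes on $\R^k$ converge weakly, in the supremum norm on every compact set, to a continuous process with an almost surely unique maximiser. Then any $O_P(1)$ sequence of their maximisers converges in distribution to the maximiser of the limit.

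Write $c=c_i$ and $\delta=\|\bd_i\|$, and recall that $h\delta^2\to\infty$. Put $\ba=\delta\bG_c$, and for $|x|\le h\delta^2$ put
\[
\bb_x=\delta(\bG_{c+x/\delta^2}-\bG_c),\qquad V^{(i)}_x=\|\ba+\bb_x\|-\|\ba\|.
\]
For other $x$ put $V^{(i)}_x=0$. The point $\delta^2(\tilde c_i-c)$ maximises $V^{(i)}$ over $\R$. It equals $\delta^2(\hat c_i-c)$ on $S_T$, and so is $O_P(1)$ by Theorem~\ref{thm_rate}\,(a).

By \eqref{eq_tent} and $\rho_T=o_P(h\delta)$, we have $\ba=h\delta^2(\bu_i+o_P(1))$ and
\[
\bb_x=-|x|\,\frac{\bd_i}{\delta}+\bY_x(j_{i-1},c-h)-2\bY_x(j,c)+\bY_x(j_i,c+h),
\]
where $j=j_{i-1}$ for $x<0$ and $j=j_i$ for $x\ge0$. For $\ba\ne0$, the Cauchy--Schwarz inequality and $2\|\ba\|\,\|\ba+\bb_x\|\le\|\ba\|^2+\|\ba+\bb_x\|^2$ give
\[
0\le V^{(i)}_x-\frac{\ba'\bb_x}{\|\ba\|}\le\frac{\|\bb_x\|^2}{2\|\ba\|}.
\]
By Assumption~\ref{ass_fclt}, $\sup_{|x|\le D}\|\bb_x\|=O_P(1)$. Hence $V^{(i)}_x=\bu_i'\bb_x+o_P(1)$ uniformly on $[-D,D]$, and $V^{(i)}$ converges weakly to $\Psi^{(i)}$ there.

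The two halves of $\Psi^{(i)}$ are independent Wiener processes with drift $-1$, possibly of zero variance. Each has an almost surely unique maximiser. Its maximum is exponentially distributed if the variance is positive, and is attained at $0$ otherwise. So $\Psi^{(i)}$ has an almost surely unique maximiser, and the argmax theorem applies. For the joint statement, apply it to $(x_1,\ldots,x_q)\mapsto\sum_iV^{(i)}_{x_i}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_inv}]
Replace each of the six increments in $X_i$ by the increment of the corresponding $\bW^{(j)}$. The coordinates of these increments and their negatives form a family $\mathcal B_i$ of $12p$ real Wiener processes on $[0,h]$, each with variance parameter at most $\sigma^2$, and
\[
X_i(s)\le2r_T+\sqrt p\,\max_{B\in\mathcal B_i}B_s.
\]
Let $\delta=\|\bd_i\|$ and $s=|\hat c_i-c_i|$. On $S_T$, Proposition~\ref{prop_path}\,(b) gives
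\[
\delta^2s\le16\,\delta X_i(s)-\delta^2s\le32\,\delta r_T+\xi_i,\qquad\xi_i:=\max_{B\in\mathcal B_i}\ \sup_{0\le v\le h}\big(16\sqrt p\,\delta B_v-\delta^2v\big).
\]
For $a,b,x>0$, Doob's inequality for the exponential martingale gives
\[
\Prob\Big(\sup_{0\le v\le h}(aB_v-bv)>x\Big)\le\exp\Big(-\frac{2bx}{a^2\sigma^2}\Big).
\]
Hence $\Prob(\xi_i>x)\le12p\exp(-x/(128p\sigma^2))$. Thus $\xi_i=O_P(1)$ and, by a union bound, $\max_i\xi_i=O_P(\log(q_T+1))$. Both assertions now follow from $r_T=O_P(T^{1/2}\nu_T)$.
\end{proof}

\end{document}
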